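# CONVEX INTEGER PROGRAMMING AND THE COMPLEXITY OF THE SINE PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer program over a box can be made continuous by adding $\mu\sum|\sin\pi x_i|$ or $\mu\sum\sin^2\pi x_i$ to its objective. This paper determines when the new problem is harder than the old one. Let the objective be a polynomial of fixed degree $d$ in a fixed number $n$ of variables, convex on the box, so that the integer program is polynomially solvable. Let all data, including $\mu$ and the tolerance, be written in binary. For both penalties, the continuous problem is polynomially solvable if $d\le1$, $n\le2$ or $(n,d)=(3,2)$, and is NP-hard otherwise. The hardness persists for every $C^5$ periodic penalty that is polynomial-time computable and vanishes only at the integers, to finite order. When $n$ is not fixed, the $\sin^2$ problem is NP-hard even if an optimal integer solution is given and $\mu$ is large enough for rounding to be exact.

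*Key words:* Integer programming, Global minimization, Penalty function, Fixed dimension, NP-hardness.

## 1. Introduction

Convex polynomial integer programming is polynomially solvable in fixed dimension (Lenstra [1983], Khachiyan and Porkolab [2000]). A different line of work replaces integrality by a periodic penalty. Extending Ge and Huang [1989], Zhang, Gao and Zhu [1999] proved that, for large $\mu$, the penalty $\mu\sum|\sin\pi x_i|$ preserves the optimal solutions of a Lipschitz objective, and that $\mu\sum\sin^2\pi x_i$ does so after rounding. Lucidi and Rinaldi [2010, 2013] gave further exact penalties and a method that adjusts the parameter gradually. Such a method meets the penalty problem before it becomes exact. So it is natural to ask whether this problem remains tractable between its two ends, the convex relaxation and the integer program.

The closest complexity results concern nonconvex integer programs. Ari and Hildebrand [2026] solve the quadratic ones in fixed dimension, and Wei [2026] proves the cubic ones NP-hard on an unbounded domain. On a box, De Loera, Hemmecke, Köppe and Weismantel [2006] proved hardness for nonconvex quartics in two variables. That result passes to the penalty problem, but it says nothing about convex objectives.

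In this paper we settle the convex case for every dimension and degree (Theorem 5.3). For both sine penalties the answer is as follows.

| | $n\le2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $d\le1$ | polynomial | polynomial | polynomial |
| $d=2$ | polynomial | polynomial | NP-hard |
| $d\ge3$ | polynomial | NP-hard | NP-hard |

Here $\mu$ is an arbitrary part of the input and need not reach the exactness threshold. Section 6 treats $\mu$ above the threshold.

Our reduction uses the quartic of De Loera et al., and the use of sines to encode Diophantine equations goes back to Richardson [1968]. The new point is that the Taylor expansion of the penalty supplies all the nonconvexity of this quartic. Our algorithm combines Lenstra's branching with the division of planar sets into convex and reverse convex pieces (Del Pia, Hildebrand, Weismantel and Zemmer [2016], Hildebrand and Göß [2024]). The main work is to show that three-variable quadratic instances reduce to such pieces.

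## 2. The Penalty Problem

Let $X\subset R^n$ be a bounded closed box with integral vertices. Consider the problems

$$(UP)_I\quad\begin{cases}\min & f(x)\\ \text{s.t.} & x\in X\cap Z^n,\end{cases}\qquad\qquad (UP_\mu)\quad\begin{cases}\min & F(x)=f(x)+\mu p(x)\\ \text{s.t.} & x\in X,\end{cases}$$

where $p(x)=\sum_{i=1}^n\varphi(x_i)$. Denote by $F^*$ the optimal value of $(UP_\mu)$, and by $|\cdot|$ the Euclidean norm.

**Definition 2.1.** *A continuous function $\varphi$ of period 1 with $\varphi(0)=0$ is called a penalty if*

*(i) $\varphi(t)\ge c\,\mathrm{dist}(t,Z)^\nu$ for some $c>0$ and some integer $\nu\ge1$;*

*(ii) for rational $t$, the value $\varphi(t)$ can be computed within $2^{-j}$ in time polynomial in $j$ and the size of $t$.*

The sine penalties are $\varphi(t)=|\sin\pi t|^\kappa$, $\kappa=1,2$. They satisfy

$$|2t|^\kappa\le\varphi(t)\le|4t|^\kappa,\qquad |t|\le1/2.\tag{2.1}$$

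**Definition 2.2.** *The input of problem $P_\varphi(n,d)$ consists of $X$, a rational polynomial $f$ of degree at most $d$ which is convex on $X$, and rationals $\mu,\varepsilon>0$, all in binary. The output is a rational $x\in X$ with $F(x)\le F^*+\varepsilon$.*

We call a set *simple* if we can write down, in polynomial time, a first-order formula over the reals that defines it. The formula must have a bounded number of free and quantified variables, and its polynomials must be rational and densely encoded. To *search* a set means to find an integer point in it or to decide that there is none. We use the following known results.

**(R1)** For a simple set one can, in polynomial time, eliminate quantifiers, decide emptiness, find a point with algebraic coordinates, and compute a cylindrical decomposition into simple cells (Basu, Pollack and Roy [2006]). In particular, a simple subset of a rational line can be searched in polynomial time.

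**(R2)** A convex simple set can be searched in polynomial time (Khachiyan and Porkolab [2000]).

**(R3)** There is a constant $\omega_n$ with the following property. If a compact convex set $K\subset R^n$ contains no integer point, then some nonzero $a\in Z^n$ satisfies $a^T(z-z')\le\omega_n$ for all $z,z'\in K$ (Khinchine's flatness theorem, see Kannan and Lovász [1988]).

**(R4)** The vertices of the integer hull of a rational polygon can be listed in polynomial time (Hartmann [1989]).

**(R5)** Given positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether $u^2\equiv\alpha\pmod\beta$ has a solution with $1\le u\le\gamma$ (Manders and Adleman [1978]).

## 3. Hard Cases

In this section $\varphi$ is either $|\sin\pi t|$ or any penalty of class $C^5$, such as $\sin^2\pi t$. We need two lemmas.

**Lemma 3.1.** *There is a rational $\theta\in(0,1)$, near which $\varphi$ is $C^5$, such that the numbers $c_j=\varphi^{(j)}(\theta)$ satisfy*

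$$c_2<0,\qquad c_3\ne0,\qquad c_4>0.$$

*Proof.* For $|\sin\pi t|$ take $\theta=1/3$. In the other case $g=\varphi''$ is periodic, has mean zero and is not identically zero. So it has a negative minimum, say at $t_0$. Choose $t_1>t_0$ with $g(t_1)>g(t_0)$ and $g<0$ on $[t_0,t_1]$. Then $g'(t_2)>0$ for some $t_2\in(t_0,t_1)$.

Let $t_3$ be the last zero of $g'$ in $[t_0,t_2]$. The mean value theorem gives a point of $(t_3,t_2)$ with $g''>0$, and there also $g'>0$ and $g<0$. These conditions are open and periodic, so they hold at a rational point of $(0,1)$. □

**Lemma 3.2.** *Let $m\in\{1,2\}$. There exist $A>0$, linear forms $\ell_1,\dots,\ell_m$ in $(s,w)$, and a polynomial $q(s,w)$ of degree at most $4-m$ with positive definite Hessian at the origin, such that*

$$q(s,w)+\sum_{j=1}^m\varphi(\theta+\ell_j(s,w))=A(w-s^2)^2+O(\eta^5)\tag{3.1}$$

*for $|s|\le\eta$, $|w|\le2\eta^2$, as $\eta\to0$.*

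*Proof.* For $m=1$ take $A=c_4/24$, $\ell_1=s$ and

$$q=Aw^2-2Aws^2-c_0-c_1s-\frac{c_2}2s^2-\frac{c_3}6s^3.$$

Then (3.1) is Taylor's formula.

For $m=2$ take $A=c_4/12$, $\rho=-2A/c_3$ and $\ell_{1,2}=\rho w\pm s$. Taylor's formula gives

$$\varphi(\theta+\ell_1)+\varphi(\theta+\ell_2)=2c_0+2c_1\rho w+c_2(\rho^2w^2+s^2)+c_3\rho ws^2+\frac{c_4}{12}s^4+O(\eta^5).$$

So (3.1) holds with

$$q=Aw^2-2c_0-2c_1\rho w-c_2(\rho^2w^2+s^2).$$

In both cases the Hessian at the origin is positive definite, since $c_2<0<A$. □

**Theorem 3.1.** *Let $\varphi$ be $|\sin\pi t|$ or a penalty of class $C^5$. Then $P_\varphi(3,3)$ and $P_\varphi(4,2)$ are NP-hard. This holds even if $f$ is strictly convex on $X$, $\mu$ and the coefficients of $f$ are integers, and $\varepsilon=1$.*

*Proof.* Take an instance of (R5). We may assume $0\le\alpha<\beta$ and $\gamma\le\beta$. The congruence is solvable if and only if

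$$g(x)=\beta x_2+\alpha-x_1^2$$

has an integer zero in $[1,\gamma]\times[0,\beta]$.

Let $m\in\{1,2\}$ and $X=[1,\gamma]\times[0,\beta]\times[0,1]^m$. Put $\delta=1/(N\beta^{\nu+5})$, where $N$ is a large integer depending only on $\varphi$. The constants implied by $O(\cdot)$ depend only on $\varphi$, and not on $N$. Introduce the affine coordinates

$$s=\delta x_1,\qquad w=\delta^2(\beta x_2+\alpha),\qquad r_j=x_{2+j}-\theta-\ell_j(s,w),$$

and set

$$f=q(s,w)+\delta^{-11}\sum_{j=1}^m r_j^2,\qquad\mu=1.$$

This polynomial has $m+2$ variables and degree at most $4-m$. On $X$ we have $|s|\le\eta$ and $|w|\le2\eta^2$ with $\eta=\beta\delta\le1/N$. Hence $f$ is strictly convex on $X$.

If some $|r_j|>\delta^5$, then $F(x)\ge\delta^{-1}-O(1)>1$. Suppose instead that all $|r_j|\le\delta^5$. Since $\varphi$ is Lipschitz near $\theta$, $w-s^2=\delta^2g(x)$ and $\eta^5\le\delta^4/N$, Lemma 3.2 gives

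$$F(x)=A\delta^4g(x)^2+\varphi(x_1)+\varphi(x_2)+\delta^{-11}\sum_j r_j^2+O(\delta^4/N).\tag{3.2}$$

(i) Suppose the congruence is solvable. Take an integer zero of $g$ and put all $r_j=0$. This point lies in $X$ because $0<\theta<1$. Thus $F^*\le O(\delta^4/N)$.

(ii) Suppose it is not solvable. On $X$, the function $g$ has Lipschitz constant $3\beta$ in the maximum norm. So if both $x_1$ and $x_2$ are within $1/(6\beta)$ of integers, then $|g(x)|\ge1/2$. Otherwise

$$\varphi(x_1)+\varphi(x_2)\ge c(6\beta)^{-\nu}\ge A\delta^4.$$

By (3.2), $F^*\ge A\delta^4/4-O(\delta^4/N)$.

It remains to make the data rational. The coefficients of $q$ and $\ell_j$ are fixed rational functions of $c_0,\dots,c_4$. A difference quotient with step $h$ gives each $c_j$ with error $O(h)$. So in polynomial time we can replace these coefficients by rationals within $\delta^{16}$. This preserves strict convexity on $X$ and changes $f$ there by $O(\delta^5)$. For large $N$ we obtain

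$$F^*\le A\delta^4/20\ \text{ in case (i)},\qquad F^*\ge A\delta^4/5\ \text{ in case (ii)}.$$

Evaluating $F$ at a $\delta^5$-optimal point distinguishes the two cases. Finally, multiply $f$ and $\mu$ by an integer which exceeds $\delta^{-5}$ and clears all denominators. Then $\varepsilon=1$ suffices. □

**Remark.** Smoothness cannot simply be dropped from Theorem 3.1. For $\varphi(t)=\mathrm{dist}(t,Z)^\kappa$ with $\kappa=1,2$, we have $F^*\le v$ if and only if the convex simple set

$$\Big\{z:\ f(x)+\mu\sum|x_i-z_i|^\kappa\le v\ \text{ for some }x\in X\Big\}$$

contains an integer point. By (R2) and bisection, $P_\varphi(n,d)$ is then polynomially solvable for all fixed $n,d$. By (2.1), these penalties are within constant factors of the sine penalties.

## 4. Quadratic Case in Three Variables

From now on $\varphi(t)=|\sin\pi t|^\kappa$ with $\kappa\in\{1,2\}$, and $T=[-1/2,1/2]^n$. The instances of Section 3 are hard because their near-optimal points follow a thin strip around a parabola. The lemmas below will let us avoid such strips when $(n,d)=(3,2)$.

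For a planar set $S$ and a line $\Gamma$, let $S_\Gamma$ be the set of points joined to a point of $\Gamma$ by a segment, possibly of length zero, lying in $S$.

**Lemma 4.1.** *If $S\subset R^2$ is compact and simple and $\Gamma$ is a rational line, then $S_\Gamma$ can be searched in polynomial time.*

*Proof.* The set $S_\Gamma$ is compact and simple, and each of its points is joined to $\Gamma$ by a segment in $S_\Gamma$ itself. After a unimodular change of coordinates, $\Gamma=\{(u,y):u=u_0\}$.

By (R1), cut the $u$-axis at polynomially many algebraic points, including $u_0$, so that over each remaining open interval $I$ the set $S_\Gamma$ is a disjoint union of polynomially many bands

$$\{u\in I,\ g_1(u)\le y\le g_2(u)\}.$$

Here $g_1\le g_2$ are continuous and have simple graphs. The three sets where $g_i''$ exists and is positive, negative or zero are simple, and they cover all but finitely many points of $I$. After cutting at their endpoints, we may assume that each $g_i$ is convex or concave. The vertical lines through integral cut points are searched by (R1).

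Fix a band over an interval $I$ containing an integer, and let $[u_1,u_2]$ be the convex hull of $I\cap Z$. Suppose $u_0<u_1$, the case $u_0>u_2$ being symmetric. Join $(u_2,g_1(u_2))$ to $\Gamma$ by a segment in $S_\Gamma$. The part of this segment over $I$ is connected, so it stays in the band. Hence there is an affine function $\ell$ with

$$g_1\le\ell\le g_2\quad\text{on }[u_1,u_2],$$

and (R1) finds one with algebraic coefficients. We search the part $\ell\le y\le g_2$ over $[u_1,u_2]$. The part $g_1\le y\le\ell$ is treated symmetrically.

If $g_2$ is concave, this part is convex, and (R2) applies.

If $g_2$ is convex, let $Y$ be an integer upper bound for $y$ on $S$, and let

$$Q=\{u_1\le u\le u_2,\ \ell(u)\le y\le Y\}.$$

If $Q\cap Z^2\neq\emptyset$, the concave function $y-g_2(u)$ attains its minimum over $Q\cap Z^2$ at a vertex of the integer hull. So it suffices to test these vertices.

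At integer points of $Q$'s bounding box, $y-\ell(u)$ is algebraic of polynomial degree and bit size. It is therefore zero or at least $2^{-j}$ in absolute value, with $j$ polynomially bounded. Replacing $\ell$ by a sufficiently close rational affine function below it leaves $Q\cap Z^2$ unchanged, and then (R4) lists the vertices. □

In the rest of this section $n=3$, and $a\in Z^3$ is primitive, that is, its entries have greatest common divisor 1. A rational line not orthogonal to $a$ is called *transversal*.

**Lemma 4.2.** *Let $f$ have degree at most 2 and be convex on $X$. In polynomial time one can list at most 27 transversal lines such that, on every nonempty slice $X\cap\{a^Tx=\sigma\}$, some minimizer of $f$ lies on a listed line.*

*Proof.* For each nonempty face $E$ of $X$, let $V_E$ be the space of directions of $E$ orthogonal to $a$. Keep $E$ if the Hessian of $f$ is positive definite on $V_E$, which includes the case $V_E=0$.

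For a kept face, the minimizer of $f$ on $\mathrm{aff}E\cap\{a^Tx=\sigma\}$ is unique and is given by a rational linear system. If $a^Tx$ is not constant on $E$, it depends affinely on $\sigma$ and traces a transversal line, which we list. Otherwise it is a single rational point, and we list the line through it with direction $a$.

Given $\sigma$, choose a minimizer $x'$ on the slice that lies in the relative interior of a face $E$ of least dimension. Then $\nabla f(x')$ is orthogonal to $V_E$. If $E$ were not kept, $f$ would be constant along a line through $x'$ with direction in $V_E$. Following this line would give a minimizer on a smaller face. Thus $E$ is kept, and $x'$ lies on its line. □

**Lemma 4.3.** *Suppose $\kappa=1$ or $|a|^2\le2$. For each $t\in T$ there is $t'\in T$ such that $a^Tt'=a^Tt$, $p\le p(t)$ on the segment $[t,t']$, and $t'$ lies on a transversal line through two points of $\{0,\pm1/2\}^3$.*

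*Proof.* Let $\kappa=1$. The coordinate planes cut $T$ into eight cubes, and the restriction of $p$ to each is smooth and concave. Take a cube containing $t$, and let $l$ be the tangent affine function of this restriction at $t$. Let $t'$ be a vertex minimizing $l$ on the slice of the cube through $t$ orthogonal to $a$. Then $p\le l\le l(t)=p(t)$ on $[t,t']$. Being a vertex of the slice, $t'$ lies on an edge of the cube not orthogonal to $a$.

Let $\kappa=2$. By symmetry, $a=(1,0,0)^T$ or $a=(1,1,0)^T$. In the first case take $t'=(t_1,0,0)^T$. In the second case use

$$p(t)=1-\cos\pi(t_1+t_2)\cos\pi(t_1-t_2)+\sin^2\pi t_3.$$

Keep $t_1+t_2$ fixed and move $t_3$ linearly to 0. If $|t_1+t_2|\le1/2$, move $t_1-t_2$ linearly to 0 at the same time. Otherwise increase $|t_1-t_2|$ linearly until $|t_1|$ or $|t_2|$ equals $1/2$. Along the resulting segment $p$ does not increase. Its endpoint satisfies $t_3=0$ and one of $t_1=t_2$, $t_1=\pm1/2$, $t_2=\pm1/2$, as required. □

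For the remaining directions we use a different argument. Call $x\in R^3$ *remote* if some coordinate has distance at least $1/4$ from $Z$.

**Lemma 4.4.** *Suppose $\kappa=2$ and $|a|^2\ge3$. There is $\eta=\eta(a)>0$ such that for every remote $x$ some $y\in R^3$ satisfies $a^Ty=a^Tx$ and $p(y)\le p(x)-\eta$.*

*Proof.* Let $h(\sigma)=\min\{p(y):a^Ty=\sigma\}$. The minimum is attained by periodicity. The function $h$ is continuous, and it has period 1 because $a$ is primitive. Taking $y=\sigma a/|a|^2$ for $|\sigma|\le1/2$ shows that

$$h\le\frac{\pi^2}{4|a|^2}.$$

The remote points form a compact set modulo $Z^3$. So it suffices to prove $p(x)>h(a^Tx)$ for each of them.

If $|a|^2\ge5$, then $p(x)\ge1/2>\pi^2/20\ge h$. No primitive vector has $|a|^2=4$. Thus we may assume $a=(1,1,1)^T$ and $\cos2\pi x_1=-c\le0$.

Suppose $p(x)=h(a^Tx)$. The first-order condition makes the three numbers $\sin2\pi x_i$ equal, so $|\cos2\pi x_i|=c$ for all $i$. The second-order condition in the direction $(2,-1,-1)^T$ gives

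$$0\le4\cos2\pi x_1+\cos2\pi x_2+\cos2\pi x_3\le-2c.$$

Hence $c=0$ and $p(x)=3/2>\pi^2/12\ge h$, a contradiction. □

**Lemma 4.5.** *Suppose $\kappa=2$, $|a|^2\ge3$ and $W>0$. There is a constant $C(a,W)$ with the following property. If $x$ is remote and $u\in R^3$ satisfies*

$$|a^Tu|\le W,\qquad p(x+\lambda u)\ge p(x)\quad(0\le\lambda\le1),$$

*then some nonzero $b\in Z^3$ orthogonal to $a$ satisfies $|b|\le C(a,W)$ and $|b^Tu|\le C(a,W)$.*

*Proof.* Take $\eta$ and $y$ from Lemma 4.4, and put $c=\min\{1,\eta/(7W+7)\}$. Let $u'$ be the orthogonal projection of $u$ onto $a^\perp$, so that $|u-u'|\le W$. Consider the compact convex set

$$D=\{x-y+\lambda u'+e:\ 0\le\lambda\le c,\ e\in a^\perp,\ |e|\le c\}\subset a^\perp.$$

Suppose $D$ contains an integer point $z$, with parameter $\lambda$. Then $x+\lambda u$ is within $c(W+1)\le\eta/7$ of $z+y$. Since $|\nabla p|\le\pi\sqrt3<6$, we get

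$$p(x+\lambda u)\le p(y)+6\eta/7<p(x),$$

contrary to the assumption.

So (R3) applies to $D$ in the plane lattice $Z^3\cap a^\perp$. It gives a nonzero vector $b'\in a^\perp$ of the dual lattice with

$$c\,|b'^Tu|+2c\,|b'|\le\omega_2.$$

The dual lattice is the orthogonal projection of $Z^3$ onto $a^\perp$, so $b=|a|^2b'$ is integral. Take $C(a,W)=|a|^2\omega_2/c$. □

## 5. Level Set Algorithm

Suppose that $n\le2$ with $d$ fixed, or that $(n,d)=(3,2)$. For a function $\psi$ on $T$ and a rational level $v$, put

$$S(\psi,v)=\{x-t:\ x\in X,\ t\in T,\ f(x)+\mu\psi(t)\le v\}.$$

Write $S_v=S(p,v)$. By periodicity, $F^*\le v$ if and only if $S_v$ contains an integer point.

From the Taylor series of the sine, compute a rational polynomial $\tilde p$ in $|t_1|,\dots,|t_n|$ with $|\tilde p-p|\le\varepsilon/\mu$ on $T$. Its degree and size are polynomial in the input size. Define the compact simple sets

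$$K=S\Big(\sum|4t_i|^\kappa,v\Big),\qquad B=S\Big(\sum|2t_i|^\kappa,v\Big),\qquad\tilde S=S(\tilde p,v+\varepsilon).$$

The first two are convex. By (2.1) and the choice of $\tilde p$,

$$K\subseteq S_v\subseteq B,\qquad S_v\subseteq\tilde S\subseteq S_{v+2\varepsilon}.\tag{5.1}$$

Let $S'_v$ and $\tilde S'$ be defined like $S_v$ and $\tilde S$, with $t$ restricted to $[-1/4,1/4]^n$.

Fix an integer $W\ge2\omega_n$. For $n=3$, also fix an integer $C_0$ that bounds $C(a,W)$ for all primitive $a$ with $3\le|a|^2\le4W^2$. These constants do not depend on the input. The following algorithm stops as soon as one of its searches finds an integer point.

**Level Set Algorithm**

**Step 0.** If $B$ is empty, go to Step 6.

**Step 1.** Search $K$.

**Step 2.** Find a primitive $a\in Z^n$ with $a^T(z-z')\le W$ for all $z,z'\in B$. List the integers $k$ for which $H_k=\{z:a^Tz=k\}$ meets $B$.

**Step 3.** If $n\le2$, search $\tilde S\cap H_k$ for each listed $k$, and go to Step 6.

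**Step 4.** If $\kappa=2$ and $|a|^2\ge3$, go to Step 5. Otherwise do the following for each listed $k$, each line $\xi$ of Lemma 4.2 and each line $\tau$ of Lemma 4.3, and then go to Step 6.

4.1. Parametrize the lines so that $a^T\xi(\sigma)=a^T\tau(\sigma)=\sigma$. Take a rational line $\Gamma\subset H_k$ containing all the points $\xi(\sigma)-\tau(\sigma-k)$.

4.2. Search $(\tilde S\cap H_k)_\Gamma$.

**Step 5.** Compute a rational minimizer $x^0$ of $f$ on $X$.

5.1. Search the convex hull of $\tilde S'$.

5.2. For each listed $k$, each nonzero $b\in Z^3\cap a^\perp$ with $|b|\le C_0$, and each integer $l$ with $|l-b^Tx^0|\le2C_0$, search $\tilde S\cap H_k\cap\{b^Tz=l\}$.

**Step 6.** Report that $F^*>v$.

**Theorem 5.1.** *The algorithm runs in polynomial time, and any integer point that it returns lies in $S_{v+2\varepsilon}$.*

*Proof.* Steps 0 and 1 use (R1) and (R2).

For Step 2, let $x^0$ minimize $f$ on $X$. Replacing $(x,t)$ by $((x+x^0)/2,\,t/2)$ does not increase $f$, so

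$$\tfrac12(x^0+B)\subseteq K.$$

Since $K$ has no integer point, (R3) gives a nonzero integer $a$ satisfying the inequalities of Step 2. These inequalities define a symmetric convex simple set of vectors $a$. We search its intersections with the half-spaces $a_i\ge1$ by (R2), and divide the vector found by the greatest common divisor of its entries. At most $W+1$ values of $k$ are listed.

The remaining steps make a bounded number of searches. Steps 3 and 5.2 use (R1). Step 4 uses Lemma 4.1, after an integral affine map has identified $Z^2$ with $H_k\cap Z^3$. The point $x^0$ in Step 5 solves a convex quadratic program. Step 5.1 uses (R2), the convex hull being simple by Carathéodory's theorem.

By (5.1), the returned point lies in $S_{v+2\varepsilon}$, except possibly in Step 5.1. There $\kappa=2$, so $p$ is convex on $[-1/4,1/4]^3$. Hence $S'_{v+2\varepsilon}$ is convex. It contains $\tilde S'$, and therefore also the convex hull of $\tilde S'$. □

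**Theorem 5.2.** *If $F^*\le v$, the algorithm returns an integer point.*

*Proof.* Let $x^*=z^*+t^*$ be a global minimizer of $F$, with $z^*\in Z^n$ and $t^*\in T$. Then $z^*\in S_v\subseteq B\cap\tilde S$. Assume that Step 1 finds nothing. The integer $k=a^Tz^*$ is listed in Step 2, so Step 3 succeeds if $n\le2$. For $n=3$ there are three cases.

(i) *$\kappa=1$ or $|a|^2\le2$.* Put $\sigma=a^Tx^*$. Lemma 4.2 gives a minimizer $x'=\xi(\sigma)$ of $f$ on the slice through $x^*$. By convexity, $f\le f(x^*)$ on $[x^*,x']$. Lemma 4.3 gives $t'=\tau(\sigma-k)$ with $p\le p(t^*)$ on $[t^*,t']$.

Moving along both segments at once shows that the segment from $z^*$ to $x'-t'\in\Gamma$ lies in $S_v\cap H_k$. Hence $z^*\in(\tilde S\cap H_k)_\Gamma$, and Step 4 succeeds.

(ii) *$\kappa=2$, $|a|^2\ge3$, and $x^*$ is not remote.* Then $z^*\in S'_v\subseteq\tilde S'$, and Step 5.1 succeeds.

(iii) *$\kappa=2$, $|a|^2\ge3$, and $x^*$ is remote.* Then $v\ge F(x^*)\ge f(x^0)+\mu/2$. So $B$ contains the ball of radius $1/3$ about $x^0$, which forces $|a|\le2W$.

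Put $u=x^0-x^*$. Both $x^0$ and $x^*$ lie in $B$, so $|a^Tu|\le W$. For $0\le\lambda\le1$, convexity gives $f(x^*+\lambda u)\le f(x^*)$. Since $x^*$ minimizes $F$, it follows that $p(x^*+\lambda u)\ge p(x^*)$. Lemma 4.5 now gives a vector $b$ considered in Step 5.2 with

$$|b^Tz^*-b^Tx^0|\le|b^Tu|+|b|\,|t^*|\le2C_0.$$

Thus $z^*$ lies in one of the sets of Step 5.2, and Step 5 succeeds. □

We can now give the full classification.

**Theorem 5.3.** *Let $\varphi(t)=|\sin\pi t|$ or $\sin^2\pi t$, and fix $n$ and $d$. If $d\le1$, $n\le2$ or $(n,d)=(3,2)$, then $P_\varphi(n,d)$ is solvable in polynomial time. Otherwise it is NP-hard.*

*Proof.* If $d\le1$, a vertex of $X$ minimizes both $f$ and $p$.

In the other two polynomial cases, run the algorithm at a level $v$. If it returns $z$, use (R1) to find $t\in T$ with $z+t\in X$ and

$$f(z+t)+\mu\tilde p(t)\le v+3\varepsilon.$$

Such a $t$ exists by Theorem 5.1, and $F(z+t)\le v+4\varepsilon$. Since $F$ has a Lipschitz constant of polynomial bit size on $X$, rounding gives a rational $x\in X$ with $F(x)\le v+5\varepsilon$. If no point is returned, then $F^*>v$ by Theorem 5.2.

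Now take an integer $M$ of polynomial bit size with $|f|\le M$ on $X$, and bisect $[v_-,v_+]=[-M,M]$. We maintain $F^*\ge v_-$ and a point with $F\le v_++5\varepsilon$, starting from any vertex of $X$. When $v_+-v_-\le\varepsilon$, this point is $6\varepsilon$-optimal. It remains to replace $\varepsilon$ by $\varepsilon/6$.

In all other cases, either $n\ge3$ and $d\ge3$, or $n\ge4$ and $d\ge2$. Apply Theorem 3.1, adding any extra variables with range $[0,1]$ and objective terms $x_i^2$. □

## 6. Large Parameter Case

Let $\varphi(t)=\sin^2\pi t$, and let $f$ be a polynomial with integer coefficients. Suppose $|f|\le M$ on $X$, and let $L$ be a Lipschitz constant of $f$ on $X$ in the maximum norm. Theorem 2.4 of Zhang, Gao and Zhu [1999] states that if

$$\mu>\max(8M,\ L^2/16),\tag{6.1}$$

then the integer point nearest to any global minimizer of $F$ solves $(UP)_I$.

When $(UP)_I$ has many optimal solutions, the penalty problem must choose among them. We show that this choice is hard when $n$ is not fixed.

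Take a simple graph $(V,E)$ with $E\ne\emptyset$, orient its edges, and let $J$ be the signed $E\times V$ incidence matrix. Put

$$n=|V|+|E|,\qquad X=[-n,n]^n,\qquad U=\begin{pmatrix}I&J^T\\0&I\end{pmatrix},$$

$$f(x)=\sum_{i=1}^ny_i(y_i-1),\qquad y=Ux.$$

This quadratic is strictly convex, and $x=0$ solves $(UP)_I$.

**Theorem 6.1.** *For this $f$ and every $\mu$ satisfying (6.1), the integer point nearest to any global minimizer of $F$ yields a maximum cut of the graph. Moreover, the value $F^*$ within $1/(20\mu)$ determines the size of that cut. Hence both computing such a point and approximating $F^*$ to this accuracy are NP-hard, even with all numbers bounded by a polynomial in $n$.*

*Proof.* Since $U$ is unimodular, the optimal integer solutions are the points $z=U^{-1}y$ with $y\in\{0,1\}^n$. Their coordinates are at most $|V|\le n-1$ in absolute value, so $z+T\subset X$. With $s_i=2y_i-1$ and $g=U^Ts$, we have

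$$f(z+t)=g^Tt+|Ut|^2,\qquad |Ut|^2\le3n|t|^2.$$

Here $g_i=s_i$ for a vertex $i$, and $g_e=s_i-s_j+s_e$ for an edge $e=(i,j)$.

The vertex signs define a cut. An uncut edge has $g_e^2=1$, while a cut edge has $g_e^2=1$ or $9$, depending on $s_e$. Thus $|g|^2$ is at most $n$ plus eight times the size of the cut, with equality for suitable edge signs. Its maximum over all optimal $z$ is

$$G=n+8\,\mathrm{maxcut}\le9n.$$

Take $z$ attaining $G$, use $p(t)\le\pi^2|t|^2$, and minimize over $t$. This gives

$$F^*\le-\frac{G}{4(\pi^2\mu+3n)}.\tag{6.2}$$

Now let $z+t$, with $z\in Z^n$ and $t\in T$, be a global minimizer of $F$. By (6.1), $z$ is an optimal integer solution. For its vector $g$,

$$F^*\ge\sum_i\big(g_it_i+\mu\sin^2\pi t_i\big).$$

Setting one vertex coordinate of $x$ to $-n$ and the others to 0 shows that $M\ge n^2$. So $\mu>8n^2\ge72$. If $|t_i|\ge1/\mu$, the $i$-th term is nonnegative, by (2.1) and $|g_i|\le3$. Otherwise the inequality $\sin^2r\ge r^2-r^4/3$ gives $\mu\sin^2\pi t_i\ge(\pi^2\mu-1)t_i^2$. Therefore

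$$F^*\ge-\frac{|g|^2}{4(\pi^2\mu-1)}.\tag{6.3}$$

From (6.2), (6.3), $G\le9n$ and $\mu>8n^2$ we obtain

$$G\ge|g|^2\ge-4(\pi^2\mu-1)F^*\ge G\,\frac{\pi^2\mu-1}{\pi^2\mu+3n}>G-\frac12.$$

So the cut defined by $z$ is maximum. An estimate of $F^*$ within $1/(20\mu)$ gives $G$ with error less than 3, and this determines $G$ because $G\equiv n\pmod8$. Finally, $M$, $L$ and $\mu$ can be chosen polynomially bounded in $n$, and the maximum cut problem is NP-hard (Garey and Johnson [1979]). □

**Remark.** For strictly convex $f$ of fixed degree, hardness under (6.1) requires the dimension to grow. There are at most $2^n$ optimal integer solutions, since two that are congruent modulo 2 would have a better integral midpoint. For fixed $n$ they can be listed by (R2), and $F$ can be minimized within $\varepsilon$ on each set $(z+T)\cap X$ by (R1). Thus for strictly convex quadratics in four variables the $\sin^2$ problem is polynomially solvable at $\mu=0$ and under (6.1), while by Theorem 3.1 it is NP-hard in between.
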